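# A Sharp Cube-Root Threshold for Preference-Based RL with Bounded Value Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for learning a policy from trajectory comparisons carry a factor exponential in the range of returns. We determine what this factor should be when no single random transition has a large effect. The setting is a known finite MDP with linear rewards and multinomial logit feedback, in which every query consists of fresh rollouts. Suppose one transition moves the optimal value within a range $\Phi$, and the variances of these moves sum to at most $\mathcal V$ along every trajectory. Put $\Lambda=(3\pi^2\mathcal V)^{1/3}$.

We give an adaptive experimental design that finds an $\varepsilon$-optimal policy from $e^{\Lambda+12\Phi}$ times polynomially many comparisons. Its running time is polynomial in that number and in the size of the MDP. The exponent is optimal, including its constant. For horizon $H$, $\mathcal V=H\Phi^2/4$ and $\eta\Lambda\gg1+\Phi$, every learner with $e^{(1-\eta)\Lambda}/\mathrm{poly}(H)$ episodes loses $\Omega_\eta(\sqrt{\mathcal V})$ in value on some instance, even if every prefix is compared. For fixed $\Phi$ and polynomially bounded remaining parameters, the minimax number of episodes is therefore $\exp\big((1+o(1))(3\pi^2\Phi^2H/4)^{1/3}\big)$.

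## 1 Introduction

**Personalization & Query Design.** Schacht et al. (2025) treat the personalization of a generative model as an experimental design problem. Several exploration policies are rolled out in a known MDP, a user chooses among the partial outputs, and a linear reward is fitted to the choices. The information in a query depends on the unknown reward. To obtain a convex program, they replace all choice probabilities by uniform ones. They suggest an adaptive variant but do not analyze it.

**Saturated Comparisons.** The uniform approximation leaves out a central difficulty. If two outputs differ in reward by $W$, the worse one is chosen with probability about $e^{-W}$. The learner sees the order of the two outputs but not the distance between them. The order is enough for a deterministic generator. A stochastic generator offers lotteries over outputs, and ranking lotteries requires distances.

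Existing bounds for stochastic MDPs pay for this through $\kappa$, the reciprocal of the smallest slope of the link function. For one-step rewards of order one, $\kappa=e^{\Theta(H)}$. This leads to the question:

> *How many preference queries does it take to optimize a stochastic generator, and can a tractable design attain that number?*

**Our contributions.** Let $\Phi$ bound the effect of one random transition on the optimal value. Let $\mathcal V$ bound the total variance of these effects, and put $\Lambda=(3\pi^2\mathcal V)^{1/3}$. For known transitions, linear rewards and queries made of fresh rollouts, we prove the following.

- **An upper bound.** An $\varepsilon$-optimal policy can be learned from $e^{\Lambda+12\Phi}$ times polynomially many pairwise comparisons (Theorem 4.1). The reward scale enters only through the polynomial, and there is no warm-up phase.
- **A matching lower bound.** For $\mathcal V=H\Phi^2/4$ and $\Lambda\gg\Phi+\log H$, neither the cube root nor the constant $3\pi^2$ can be improved. This holds with polynomially many options per query and feedback on every prefix (Theorem 4.2).
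- **A phase transition.** For fixed $\Phi$ and polynomially bounded parameters, a polynomial budget achieves suboptimality $O(\sqrt{H\log H})$ (Theorem 4.3). The worst-case suboptimality stays $\Omega(\sqrt H)$ until the logarithm of the budget approaches $\Lambda$, and then drops to $1/\mathrm{poly}(H)$.
- **A separation of feedback models.** With $\Phi=2$ there are instances on which state-based feedback needs $O(H)$ episodes and truncated trajectory feedback needs $e^{\Omega(H^{1/3})}$ (Section 4.3).

## 2 Related Work

**Preference-Based Reinforcement Learning.** The guarantees of Saha et al. (2023), Zhan et al. (2024), Wu and Sun (2024) and Schlaginhaufen et al. (2025) are polynomial in $\kappa$. The last of these obtains $\tilde O(\kappa d^3/\varepsilon^2)$ comparisons with an RL oracle. The offline bound of Ren and Xie (2026) also retains link constants. These works allow unknown dynamics and have much smaller polynomial factors than ours. Our improvement concerns the exponential factor.

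Xu et al. (2020) observe that the order of trajectories does not determine the order of policies. Chen et al. (2025) remove the exponential factor in a bandit model, where the learner picks the response and faces no lottery.

**Optimal Experiment Design.** Zhao and Jun (2026) and Lee and Oh (2026) develop parameter-dependent designs for logit feedback when the learner selects the items directly. The former uses a warm-up of length proportional to $\kappa$.

Our algorithm combines several known ideas: policy covers (Du et al., 2019), planning with accumulated reward in the state (Mannor and Tsitsiklis, 2011), and random directions drawn from a confidence ellipsoid (Abeille and Lazaric, 2017). Its pigeonhole step is in the spirit of Kane et al. (2017). The role of connectivity in estimation from comparisons is well known (Shah et al., 2016).

**Value Variance and Martingales.** Maillard et al. (2014) and Zanette and Brunskill (2019) measure the difficulty of an MDP by the one-step variability of its value function. With numerical rewards, this variability affects polynomial factors.

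Cube-root boundaries, with constants of the same form as ours, occur for branching Brownian motion with absorption (Kesten, 1978). Our hard instance uses such a boundary. Lemma 4.5 shows that it is extremal among all martingales, up to lower-order terms in the exponent, by the special-function method of Burkholder (1984). Gurel-Gurevich et al. (2014) study the opposite question of how strongly a martingale can localize.

## 3 Problem Setting

Throughout, $c$ and $C$ are positive absolute constants. The letter $\pi$ denotes a policy, except in numerical and trigonometric expressions.

### 3.1 Markov Decision Process and Latent Reward

The MDP has finite sets $\mathcal S,\mathcal A$, horizon $H$, a fixed initial state $s_1$ and known transitions $P_h$. Policies may be randomized and history dependent. All trajectories considered are feasible ones.

The known features $\phi_h(s,a)\in\mathbb R^d$ have norm at most 1. The unknown $\theta^*$ lies in the ball $\Theta$ of radius $B\ge1$. We write
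$$\phi(\tau)=\sum_{h=1}^H\phi_h(s_h,a_h),\qquad R_\theta(\tau)=\theta^\top\phi(\tau),\qquad R=R_{\theta^*},\qquad M=HB .$$
Thus $|R_\theta|\le M$ for $\theta\in\Theta$. Let $V_h^*$ be the optimal value function for $\theta^*$, with $V^*_{H+1}=0$, and put
$$\mathrm{SubOpt}(\pi)=V_1^*(s_1)-\mathbb E_\pi R .$$

**Definition 3.1.** The MDP and $\theta^*$ form a *$(\mathcal V,\Phi)$-instance* if both conditions below hold.

1. For all $h,s,a$, the values of $V^*_{h+1}$ on the support of $P_h(\cdot|s,a)$ lie in an interval of length $\Phi$.
2. Along every trajectory, $\sum_h\operatorname{Var}_{s'\sim P_h(\cdot|s_h,a_h)}V^*_{h+1}(s')\le\mathcal V$.

We always put
$$\Lambda=(3\pi^2\mathcal V)^{1/3}.$$

Condition 1 implies condition 2 with $\mathcal V=H\Phi^2/4$. Neither condition restricts the effect of actions or the value functions of other policies. Deterministic MDPs, including the prompt-construction MDP of Schacht et al., have $\mathcal V=\Phi=0$.

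### 3.2 Feedback Models and Interaction Protocol

In each episode the learner chooses at most $K$ policies, using all earlier observations. Each policy is rolled out once, independently of the others. At every step $h$, the user picks rollout $q$ with probability proportional to $e^{u_{q,h}}$. These choices are independent given the rollouts.

- Under **truncated trajectory feedback**, $u_{q,h}$ is the total reward of the first $h$ steps of rollout $q$.
- Under **state-based feedback**, $u_{q,h}$ is the reward of step $h$ alone.

We use truncated feedback unless stated otherwise. Our algorithm needs only two rollouts and the answer at $h=H$, which we call a *comparison*. The lower bound gives the learner all $H$ answers.

## 4 The Query Complexity of Preference Learning

### 4.1 Matching Bounds

Running times count real arithmetic operations.

**Theorem 4.1 (Upper bound).** *Given $\varepsilon,\delta\in(0,1/2]$ and $\mathcal V,\Phi\ge0$, there is an algorithm that asks at most*
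$$e^{\Lambda+12\Phi}\cdot\mathrm{poly}\big(d,H,B,1/\varepsilon,\log(1/\delta)\big)$$
*comparisons. On every $(\mathcal V,\Phi)$-instance it returns, with probability at least $1-\delta$, a policy with $\mathrm{SubOpt}\le\varepsilon$. Its running time is polynomial in the displayed bound and in $|\mathcal S||\mathcal A|$.*

The number of comparisons does not depend on $|\mathcal S|$. It therefore also applies to bounded non-additive prefix embeddings: take histories as states and rescaled embedding increments as features. The running time then depends on the number of histories.

**Theorem 4.2 (Lower bound).** *Let $K\ge2$, $\Phi>0$ and $\mathcal V=H\Phi^2/4$. Let $\eta\in(0,1)$ satisfy $\eta\Lambda\ge C(1+\Phi)$. There is an MDP with two actions, $O(H^2)$ states, $d=2$ and $B=\max(1,\Phi)$, and there are parameters $\theta^+,\theta^-$, with the following properties.*

1. *Both parameters give $(\mathcal V,\Phi)$-instances with one-step rewards in $[-\Phi/2,\Phi/2]$.*
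2. *Every learner that uses at most $e^{(1-\eta)\Lambda}/(K^2H^3)$ episodes has*
$$\mathrm{SubOpt}\ge c\,\eta^{5/2}\sqrt{\mathcal V}$$
*with probability at least $1/3$ under one of the two parameters.*

For fixed $\Phi$ and $\eta$, this loss is essentially as large as it can be.

**Theorem 4.3 (Polynomial budgets).** *There is an algorithm that asks $\mathrm{poly}(d,H,B,\log(1/\delta))$ comparisons and runs in time polynomial in this number and in $|\mathcal S||\mathcal A|$. On every $(\mathcal V,\Phi)$-instance it returns, with probability at least $1-\delta$, a policy with*
$$\mathrm{SubOpt}\le C\Big(\sqrt{\mathcal V\log(8M)}+\Phi\log(8M)+1\Big).$$

**Corollary 4.4 (Sharp threshold).** *Fix $\Phi>0$ and let $H\to\infty$. Suppose that $d\ge2$, $K\ge2$, $B\ge\max(1,\Phi)$ and $1/\varepsilon$ are at most polynomial in $H$, and that $\varepsilon=o(\sqrt H)$. The least number of episodes that guarantees $\mathrm{SubOpt}\le\varepsilon$ with probability $3/4$ on all $(H\Phi^2/4,\Phi)$-instances is*
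$$\exp\Big((1+o(1))\,(3\pi^2\Phi^2H/4)^{1/3}\Big).$$

*Proof.* Apply Theorem 4.1 with accuracy $\min(\varepsilon,1/2)$, and Theorem 4.2 with $\eta\to0$ slowly enough. ∎

For $1/\mathrm{poly}(H)\le\varepsilon\le c/\Lambda$, we can take $\eta=C(1+\Phi)/\Lambda$. The answer is then $e^\Lambda$ up to factors polynomial in $H$.

### 4.2 Where the Exponent Comes From

Here is the intuition. To hide the distance $W$ between two groups of returns, an instance must make $W$ large, since otherwise direct comparisons measure it. It must also make intermediate returns rare, since otherwise a chain of comparisons measures it.

Under an optimal policy, the expected final return evolves as a martingale. A martingale with total variance $\mathcal V$ cannot reliably leave a wide interval. Started in the middle, it remains inside with probability $e^{-O(\mathcal V/W^2)}$. Balancing this against $e^{-W}$ gives $W\asymp\mathcal V^{1/3}$. The following inequality is the exact form of this tradeoff.

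**Lemma 4.5.** *Let $Y_0,\dots,Y_m$ be a martingale with $|Y_0|\le\Phi+1$ and increments at most $\Phi$ in absolute value. Suppose the conditional variances of the increments sum to at most $\mathcal V$ almost surely. Then*
$$\mathbb E\,e^{-|Y_m|}\ge\exp(-\Lambda/2-6\Phi-5).$$

A comparison involves two rollouts, which doubles the exponent.

### 4.3 Information Relationship of Feedback Models

Schacht et al. (2025, Theorem 4.2) show that, for additive features, truncated feedback retains a quarter of the information in state-based feedback. Their result concerns the uniform approximation.

It has no counterpart for the true query complexity. Take $\Phi=2$ and a fixed $\eta$ in Theorem 4.2. The features are additive and the one-step rewards lie in $[-1,1]$. State-based feedback identifies the optimal policy from $O(H)$ episodes (Appendix A.5), while truncated feedback needs $e^{\Omega(H^{1/3})}$.

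## 5 The Algorithm and Guarantees

The useful comparisons involve rare trajectories, and which trajectories these are depends on $\theta^*$. The algorithm finds them by planning toward every possible pair of returns of two rewards. One is the current estimate and the other is a random direction of uncertainty.

For $w\in\mathbb R^d$ and $r>0$, define the integer *counter*
$$\langle w\rangle_r(\tau)=\sum_{h=1}^H\big\lfloor H\,w^\top\phi_h(s_h,a_h)/r\big\rfloor .$$
It takes at most $2H^2\|w\|/r+H+1$ values. Trajectories with equal counters have $R_w$ within $r$ of each other. For a pair of trajectories, write $\Delta=\phi(\tau)-\phi(\tau')$.

**Algorithm 1 (Return-cover design).** The parameters $\omega,\alpha,N,n$ are set in Appendix A.2. Start with $\hat\theta_0=0$ and $W_1=I/(8B^2)$. For $t=1,\dots,N$:

1. **Plan.** Draw $\xi_t=W_t^{-1/2}z_t$, with $z_t$ uniform on the unit sphere. Partition the trajectories into *cells* by the value of $(\langle\hat\theta_{t-1}\rangle_\omega,\langle\xi_t\rangle_\omega)$. For each cell, compute a policy that maximizes its probability. Let $\nu_t$ be the uniform mixture of these policies.
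2. **Query.** Ask $n$ comparisons between independent rollouts of $\nu_t$.
3. **Estimate.** Let $\hat\theta_t\in\Theta$ maximize the log-likelihood of all data so far, up to an additive 1.
4. **Update.** Put $W_{t+1}=W_t+\alpha F_t$, where
$$F_t=\mathbb E_{\tau,\tau'\sim\nu_t}\Big[\mathbf 1\{\langle\hat\theta_t\rangle_1(\tau)=\langle\hat\theta_t\rangle_1(\tau')\}\,\Delta\Delta^\top\Big].$$

Return $\hat\theta=\hat\theta_N$.

Step 1 is backward induction on states augmented with two running counters. Step 3 is a convex program. For Step 4, add a third counter. A forward recursion then gives the probability and the first two moments of $\phi(\tau)$ for each value of $\langle\hat\theta_t\rangle_1$, and these determine $F_t$. Each round takes time polynomial in $|\mathcal S||\mathcal A|,d,H,B,1/\omega$ and $Nn$.

### 5.1 Theoretical Guarantee

Fix $T\ge1$ and $\gamma\in(0,1]$, and write $\hat R=R_{\hat\theta}$. Partition the trajectories into *boxes* by the value of $(\lfloor R/\gamma\rfloor,\lfloor\hat R/\gamma\rfloor)$. There are at most $U=(4M/\gamma)^2$ boxes. Let $m(\tau)$ be the largest probability that any policy gives to the box of $\tau$. For real $x,y$, let $D(x,y)$ be the distance from $0$ to the segment with endpoints $x,y$.

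**Definition 5.1.** For trajectories $\tau,\tau'$, put $x=R(\tau)-R(\tau')$ and $\hat x=\hat R(\tau)-\hat R(\tau')$. The estimate $\hat\theta$ is *$(T,\gamma)$-faithful* if, for all $\tau,\tau'$,
$$m(\tau),m(\tau')\ge T^{-1/2}\quad\text{and}\quad m(\tau)m(\tau')e^{-D(x,\hat x)}\ge T^{-1}\qquad\Longrightarrow\qquad|x-\hat x|\le9\gamma .$$

Informally, a designer who knows $\theta^*$ and has $T$ queries cannot expose an error of $\hat\theta$ by targeting two boxes that are not too rare.

**Theorem 5.2.** *For every MDP of Section 3.1 and every $\theta^*\in\Theta$, Algorithm 1 returns a $(T,\gamma)$-faithful estimate with probability at least $1-\delta$. It asks $T\cdot\mathrm{poly}(d,H,B,1/\gamma,\log(T/\delta))$ comparisons, and $1/\omega\le\mathrm{poly}(d,H,B,1/\gamma)$.*

This theorem makes no assumption on $\mathcal V$ or $\Phi$. Its nearly linear dependence on $T$ is what preserves the constant in the exponent.

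## 6 Conclusion

When value jumps are bounded, the logarithm of the minimax query complexity is the cube root of the total value variance, with an explicit constant. An adaptive design based on planning and maximum likelihood attains it.

Three limitations remain. The transitions are known. The polynomial factors have high degree, so the algorithm is not meant for direct use. The lower bound counts episodes of fresh rollouts, and it does not bound the number of labels when rollouts can be discarded, reset or synthesized for free.

## Impact Statement

This work is theoretical and uses no human data. Its lower bound shows that a reward model can predict almost all of a user's choice probabilities and still rank risky policies wrongly.

## Appendix A: Proofs

### A.1 Proof of the Martingale Inequality (Lemma 4.5)

We construct a family of functions below a multiple of $e^{-|x|}$ that turns $Y$ into a submartingale.

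**Step 1: The special function.** Put $b=5+4\Phi$. For $L>0$, let
$$w_L(x)=\frac{2L}{\pi}\cos\Big(\frac{\pi x}{2L}\Big)\mathbf 1\{|x|\le L\},\qquad
f_L(x)=\begin{cases}e^{-L}(b+w_L(x)),&|x|\le L,\\ e^{-L}(b+L-|x|),&L\le|x|\le L+b-1,\\ e^{b-1-|x|},&|x|\ge L+b-1.\end{cases}$$
The function $w_L(x)$ is 1-Lipschitz in $x$ and 2-Lipschitz in $L$. On $[-L,L]$ we have $w_L(x)\le L-|x|$. Together with $u\le e^{u-1}$, this gives
$$f_L(x)\le e^{b-1-|x|}\quad\text{for all }x.\tag{1}$$

The pieces of $f_L$ join with equal values and slopes. Differentiating each piece shows that, away from the junctions,
$$f_L''(x)\ge-\frac{\pi^2}{4L^2}\,e^{-L}w_L(x),\tag{2}$$
$$-\partial_Lf_L(x)\ge e^{-L}\big(w_L(x)+b-2-(|x|-L)_+\big)_+ .\tag{3}$$

**Step 2: One increment.** Let $X$ have mean zero and variance $v$, with $|X|\le\Phi$. Let $L\ge L'\ge2\Phi+1$ satisfy $L^3-L'^3=3\pi^2v/8$. We claim that
$$\mathbb Ef_{L'}(x+X)\ge f_L(x)\quad\text{for all }x.\tag{4}$$

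The difference $s=L-L'$ satisfies
$$\frac{\pi^2v}{8L^2}\le s\le\frac{\pi^2v}{8L'^2}\le1 .$$

If $|x|>L+\Phi$, then $f_L$ is convex on $[x-\Phi,x+\Phi]$. Also $f_{L'}\ge f_L$ by (3). This proves (4) in that case.

Now let $|x|\le L+\Phi$. Taylor's formula and (2) give
$$\mathbb Ef_L(x+X)\ge f_L(x)-\frac{\pi^2v}{8L^2}e^{-L}(w_L(x)+\Phi)\ge f_L(x)-se^{-L}(w_L(x)+\Phi).$$
For $|y-x|\le\Phi$ and $\ell\in[L',L]$, we have $w_\ell(y)\ge w_L(x)-\Phi-2$ and $(|y|-\ell)_+\le2\Phi+1$. So (3) gives $-\partial_\ell f_\ell(y)\ge e^{-L}(w_L(x)+\Phi)$. Integrating in $\ell$,
$$f_{L'}(y)\ge f_L(y)+se^{-L}(w_L(x)+\Phi).$$
Taking $y=x+X$ and combining the last two displays proves (4).

**Step 3: The submartingale.** Let $v_j$ be the conditional variance of $Y_{j+1}-Y_j$ given the past at time $j$. Define
$$L_t^3=(2\Phi+1)^3+\frac{3\pi^2}{8}\Big(\mathcal V-\sum_{j<t}v_j\Big).$$
Since $L_{t+1}$ is known at time $t$, (4) shows that $f_{L_t}(Y_t)$ is a submartingale. Moreover $|Y_0|\le L_0\le\Lambda/2+2\Phi+1$, so $f_{L_0}(Y_0)\ge e^{-L_0}$. By (1),
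$$\mathbb Ee^{-|Y_m|}\ge e^{1-b-L_0}\ge e^{-\Lambda/2-6\Phi-5}.\qquad∎$$

### A.2 Proof of Faithfulness (Theorem 5.2)

**Parameters.** Put
$$G=\lceil4H^2B\rceil,\qquad\omega=\frac{\gamma}{108G^4d},\qquad\rho=12G^2\sqrt d\,\omega,\qquad Q=\Big\lceil\frac{8H^2B}{\omega}\Big\rceil^2,$$
$$p=\frac1{4Q\sqrt T},\qquad\alpha=\Big(\frac{8G^2Q^2}{p\,\omega}\Big)^2 .$$
For $\theta\in\Theta$, the counter $\langle\theta\rangle_1$ takes at most $G$ values. Since $\|\xi_t\|\le3B$, every round has at most $Q$ cells.

Let $N$ be the least integer with $N\ge8\log(2/\delta)$ and $N>4d\log_2(1+32\alpha NM^2)$. Let $n$ be the least positive integer such that
$$\zeta:=\frac{C_0N\big(d\log(3nM)+\log(2N/\delta)\big)}{n}\le c_0\min\Big\{\frac1{\alpha NM^2},\frac{\gamma^2}{Q^4T}\Big\}.\tag{5}$$
Here $C_0$ is a large absolute constant and $c_0$ a small one. Since $\alpha=T\cdot\mathrm{poly}(d,H,B,1/\gamma)$, the total $Nn$ is as claimed.

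**Step 1: Estimation.** Let $\sigma$ be the logistic function. The squared Hellinger distance between answers with logits $x$ and $y$ is
$$\mathsf h(x,y)=1-\sqrt{\sigma(x)\sigma(y)}-\sqrt{\sigma(-x)\sigma(-y)} .$$
Write $\sqrt{\sigma(x)}=\sin A(x)$, with $A(x)\in(0,\pi/2)$. Then $\mathsf h(x,y)=1-\cos(A(x)-A(y))$ and $A'(x)\ge e^{-|x|/2}/4$. Integrate $A'$ over a subsegment of length $\min(1,|x-y|)$ that contains the point of the segment nearest to $0$. This gives
$$\mathsf h(x,y)\ge c\,e^{-D(x,y)}\min(1,|x-y|)^2.\tag{6}$$

Let $\mathsf H_t(\theta,\theta')=\mathbb E_{\tau,\tau'\sim\nu_t}\mathsf h(\theta^\top\Delta,\theta'^\top\Delta)$, and let $\mathcal L_t$ be the negative log-likelihood of round $t$. We use the standard likelihood argument (see Zhang, 2006). For fixed $\theta$, conditionally on everything before the queries of round $t$,
$$\mathbb E\,e^{-(\mathcal L_t(\theta)-\mathcal L_t(\theta^*))/2}=(1-\mathsf H_t(\theta^*,\theta))^n .$$
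Apply Markov's inequality on a $1/(nH)$-net of $\Theta$ with at most $(3nM)^d$ points. Both $\mathcal L_t$ and $n\mathsf H_t$ are $O(nH)$-Lipschitz in $\theta$. So with probability at least $1-\delta/2$, for all $t\le N$ and $\theta\in\Theta$,
$$n\mathsf H_t(\theta^*,\theta)\le\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\big)+C\big(d\log(3nM)+\log(2N/\delta)\big).$$
Summing over the first $t$ rounds at $\theta=\hat\theta_t$ gives
$$\mathsf H_s(\theta^*,\hat\theta_t)\le\zeta\qquad(s\le t\le N).\tag{7}$$

Let $s<t$ and $\theta\in\{\theta^*,\hat\theta_{t-1},\hat\theta_N\}$. The triangle inequality for $\sqrt{\mathsf H_s}$ gives $\mathsf H_s(\theta,\hat\theta_s)\le4\zeta$. On the event in the definition of $F_s$ we have $|\hat\theta_s^\top\Delta|\le1$. We always have $|(\theta-\hat\theta_s)^\top\Delta|\le4M$. Hence (6) gives $\|\theta-\hat\theta_s\|_{F_s}^2\le CM^2\zeta$. By (5), whenever (7) holds,
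$$\|\theta-\hat\theta_{t-1}\|^2_{W_t}\le\tfrac12+C\alpha NM^2\zeta\le1\qquad\text{for }\theta\in\{\theta^*,\hat\theta_N\}.\tag{8}$$

**Step 2: Two kinds of rounds.** Condition on the past before round $t$, and put $\|z\|_t=\|z\|_{W_t^{-1}}$. For fixed $z\ne0$ and $u>0$, the choice of $\xi_t$ gives
$$|\xi_t^\top z|\le\|z\|_t,\qquad\Pr\big(|\xi_t^\top z|\le u\|z\|_t\big)\le u\sqrt d .\tag{9}$$

Call the round *settled* if there is a set $Z\subset\mathbb R^d$ of at most $G$ points such that, under every policy, $\phi(\tau)$ has $\|\cdot\|_t$-distance greater than $\rho$ from $Z$ with probability at most $p$. This property does not depend on $\xi_t$. For each kind of round we define a *lucky* event of conditional probability at least $1/2$.

**Step 3: A lucky unsettled round doubles the determinant.** Draw trajectories $\tau_1,\dots,\tau_{G+1}$, independently of $\xi_t$, as follows. Given the earlier ones, some policy produces a feature vector at distance greater than $\rho$ from all of theirs with probability greater than $p$. Draw the next trajectory from this policy, conditioned on that event.

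Call a cell *light* if every policy gives it probability below $p/(8GQ)$. For fixed $\xi_t$, each $\tau_i$ lies in a light cell with probability at most $1/(8G)$. So some $\tau_i$ does with probability at most $1/4$.

For fixed trajectories, (9) shows that some pair $i\ne j$ has $|\xi_t^\top(\phi(\tau_i)-\phi(\tau_j))|\le3\omega$ with probability at most $3G^2\sqrt d\,\omega/\rho=1/4$.

Thus, with probability at least $1/2$ over $\xi_t$, there are $G+1$ cells that are not light and such that $|\xi_t^\top\Delta|\ge\omega$ for trajectories in any two different ones. This is the lucky event.

Each of these cells has $\nu_t$-probability at least $p/(8GQ^2)$. Whatever $\hat\theta_t$ is, each has a subset of probability at least $p/(8G^2Q^2)$ on which $\langle\hat\theta_t\rangle_1$ is constant. Two of these $G+1$ subsets share the constant. Therefore
$$\alpha\,\xi_t^\top F_t\xi_t\ge1=\xi_t^\top W_t\xi_t ,$$
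and $\det W_{t+1}\ge2\det W_t$.

**Step 4: A lucky settled round covers every policy.** Fix $Z$. The lucky event is that all $z,z'\in Z$ with $|\xi_t^\top(z-z')|\le3\rho$ satisfy $\|z-z'\|_t\le6G^2\sqrt d\,\rho$. By (9), it has probability at least $1/2$.

Assume this event and (8). Call $\tau$ *regular* if $\phi(\tau)$ is within $\rho$ of $Z$. Take two regular trajectories in one cell. Their nearby points $z,z'\in Z$ satisfy $|\xi_t^\top(z-z')|\le\omega+2\rho\le3\rho$. Hence $\|\Delta\|_t\le6G^2\sqrt d\,\rho+2\rho$. Also $|\hat\theta_{t-1}^\top\Delta|\le\omega$. By (8),
$$|\theta^\top\Delta|\le9G^2\sqrt d\,\rho=\gamma\qquad\text{for }\theta\in\{\theta^*,\hat\theta_N\}.\tag{10}$$

Let $\tau$ satisfy $m:=m(\tau)\ge T^{-1/2}=4Qp$. Under a policy that attains $m$, the regular trajectories in the box of $\tau$ have probability at least $m-p\ge m/2$. Some cell contains a portion of them of probability at least $m/(2Q)$. Let $E_\tau$ be the set of all regular trajectories in that cell.

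The policy computed for this cell gives $E_\tau$ probability at least $m/(2Q)-p\ge m/(4Q)$. Using (10), we obtain
$$\nu_t(E_\tau)\ge\frac{m(\tau)}{4Q^2},\qquad|R-R(\tau)|\le2\gamma\ \text{ and }\ |\hat R-\hat R(\tau)|\le2\gamma\ \text{ on }E_\tau.\tag{11}$$

**Step 5: Conclusion.** By the Azuma–Hoeffding inequality, at least $N/4$ rounds are lucky with probability at least $1-e^{-N/8}\ge1-\delta/2$. Since $F_t\preceq4H^2I$, the determinant doubles at most $d\log_2(1+32\alpha NM^2)<N/4$ times. So with probability at least $1-\delta$, (7) holds and some round $t$ is both lucky and settled.

Suppose that $\tau,\tau'$ violate Definition 5.1. On $E_\tau\times E_{\tau'}$, the true and estimated return differences are within $4\gamma$ of $x$ and $\hat x$, respectively. They therefore differ from each other by more than $\gamma$. By (6) and (11),
$$\mathsf H_t(\theta^*,\hat\theta_N)\ge c\,\frac{m(\tau)m(\tau')}{Q^4}\,e^{-D(x,\hat x)}\gamma^2\ge\frac{c\gamma^2}{Q^4T}.$$
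For small $c_0$, this contradicts (5) and (7). ∎

### A.3 Proof of the Upper Bound (Theorem 4.1)

We may assume $\Phi\le2M$ and $\mathcal V\le HM^2$, since these bounds hold for every instance. Put
$$\gamma=\frac{\varepsilon}{152M^2H},\qquad q=\frac{\gamma^2}{5M},\qquad\sqrt T=\frac Uq\,e^{\Lambda/2+6\Phi+7}.$$
Run Algorithm 1 and return an optimal policy $\hat\pi$ for $\hat\theta$. Theorem 5.2 gives the claimed cost. It remains to show that faithfulness implies $\mathrm{SubOpt}(\hat\pi)\le\varepsilon$.

**Step 1: Lit intervals.** Let $g=\hat R-R$. Say that $\tau$ *serves* a level $z\in\mathbb R$ if
$$m(\tau)e^{-|R(\tau)-z|}\ge e/\sqrt T .$$
Call $\tau$ *heavy* if $m(\tau)\ge e/\sqrt T$, that is, if it serves its own return. Call an interval *lit* if each of its points is served by some trajectory.

Suppose $\tau$ and $\tau'$ serve $z$ and $z'$, with $|z-z'|\le2$. Then
$$D(x,\hat x)\le|x|\le|R(\tau)-z|+|R(\tau')-z'|+2 .$$
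Faithfulness gives $|g(\tau)-g(\tau')|\le9\gamma$. Chaining at most $\lceil M\rceil$ such steps proves the first fact below. The second is immediate from Definition 5.1.

- **(F1)** If $\tau,\tau'$ serve points of one lit interval contained in $[-M,M]$, then $|g(\tau)-g(\tau')|\le18M\gamma$.
- **(F2)** If $\tau,\tau'$ are heavy and $D(x,\hat x)\le1$, then $|x-\hat x|\le9\gamma$.

**Step 2: Optimal continuations cross only lit intervals.** Let $\pi^*$ be a Markov policy that is optimal from every state. Fix $h$ and draw a history $\mathfrak h=(s_1,a_1,\dots,s_h,a_h)$ from $\hat\pi$. Complete it in two ways:

- $\tau^0$ discards $a_h$ and follows $\pi^*$ from $s_h$;
- $\tau^1$ keeps $a_h$ and follows $\pi^*$ afterwards.

Each $\tau^i$ is distributed as a rollout of a policy. Put $y^i=\mathbb E[R(\tau^i)\mid\mathfrak h]$ and $\Gamma_h=y^0-y^1\in[0,2M]$. Call a completion $\tau^i$ *good* if it is heavy and the interval between $y^i$ and $R(\tau^i)$ is lit.

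As the remaining states are revealed, the conditional expectations of $R(\tau^i)$ form a martingale from $y^i$ to $R(\tau^i)$. Its increments are $V^*_{j+1}(s_{j+1})-(P_jV^*_{j+1})(s_j,a_j)$. By Definition 3.1, they satisfy the bounds in Lemma 4.5.

For an integer $z$, let $A_z$ be the event that this martingale comes within $\Phi+1$ of $z$. Applying Lemma 4.5 from the first such time gives
$$\mathbb Ee^{-|R(\tau^i)-z|}\ge\Pr(A_z)\,e^{-\Lambda/2-6\Phi-5}.$$
Summing over boxes, the left side is at most $U\max_\tau m(\tau)e^{-|R(\tau)-z|}$. If $\Pr(A_z)\ge q$, this maximum is therefore at least $e^2/\sqrt T$, and $[z,z+1]$ is lit.

If $\ell$ lies between $y^i$ and $R(\tau^i)$, then $A_{\lfloor\ell\rfloor}$ occurs. At most $4M$ integers arise in this way. So the interval fails to be lit with probability at most $4Mq$. The completion fails to be heavy with probability at most $Ue/\sqrt T\le q$. Thus it fails to be good with probability at most $5Mq=\gamma^2$.

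By Markov's inequality, with probability at least $1-2\gamma$ over $\mathfrak h$, each of the two completions is good with conditional probability at least $1-\gamma$. Call such a history *typical*.

**Step 3: The estimate detects a bad action.** Fix a typical $\mathfrak h$. Let $I^i$ be the union of the intervals belonging to good completions of type $i$. It is a lit interval that contains $y^i$.

Put $\bar g^i=\mathbb E[g(\tau^i)\mid\mathfrak h]$. By (F1) and $|g|\le2M$, every good completion of type $i$ satisfies
$$|g-\bar g^i|\le22M\gamma .$$
Since $y^0,y^1$ are conditional means, there are good completions $\tau$ of type 0 and $\tau'$ of type 1 with
$$R(\tau)\le y^0+4M\gamma,\qquad R(\tau')\ge y^1-4M\gamma .$$
For this pair, $x\le\Gamma_h+8M\gamma$ and $\hat x-x=g(\tau)-g(\tau')$.

We claim that either $|\hat x-x|\le18M\gamma$ or $\hat x>1$.

- If $x\le0$, then $R(\tau)\le R(\tau')$ while $y^0\ge y^1$. So $I^0$ and $I^1$ intersect, and (F1) applies to their union.
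- If $x>0$ and $\hat x\le1$, then $D(x,\hat x)\le1$, and (F2) applies.

Now put $\hat\Gamma_h=\mathbb E[\hat R(\tau^0)-\hat R(\tau^1)\mid\mathfrak h]$. We have
$$\hat\Gamma_h=\Gamma_h+\bar g^0-\bar g^1\ge\Gamma_h+\hat x-x-44M\gamma .$$
In both cases of the claim, this gives
$$\hat\Gamma_h\ge\min(\Gamma_h,1)-62M\gamma\ge\frac{\Gamma_h}{2M}-62M\gamma .$$

**Step 4: Summation.** On the other histories, $\hat\Gamma_h-\Gamma_h/(2M)\ge-3M$. Therefore
$$\mathbb E\hat\Gamma_h\ge\frac{\mathbb E\Gamma_h}{2M}-68M\gamma .$$
The sums over $h$ telescope, as in the performance difference lemma (Kakade and Langford, 2002):
$$\sum_h\mathbb E\Gamma_h=\mathrm{SubOpt}(\hat\pi),\qquad\sum_h\mathbb E\hat\Gamma_h=\mathbb E_{\pi^*}\hat R-\mathbb E_{\hat\pi}\hat R\le0 .$$
Hence $\mathrm{SubOpt}(\hat\pi)\le136M^2H\gamma\le\varepsilon$. ∎

### A.4 Proof for Polynomial Budgets (Theorem 4.3)

Run Algorithm 1 with $\gamma=1$ and $\sqrt T=eU/q$, where now $q=1/(8M)$. Assume that $\hat\theta$ is faithful. Under every policy, a rollout is heavy with probability at least $1-q$.

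Put $\tilde R=\langle\hat\theta\rangle_1/H$, so that $\hat R-1<\tilde R\le\hat R$. By dynamic programming, find the largest $z$ for which some policy has $\Pr(\tilde R\ge z)\ge1-2q$. Return that policy.

Freedman's inequality (1975) states that a martingale with increments bounded by $\Phi$ and total conditional variance at most $\mathcal V$ falls by more than $w>0$ with probability at most $\exp(-w^2/(2\mathcal V+2\Phi w/3))$. Hence
$$\Pr\nolimits_{\pi^*}\big(R<V_1^*(s_1)-w\big)\le q\qquad\text{for }w=C\big(\sqrt{\mathcal V\log(8M)}+\Phi\log(8M)\big).$$

The heavy trajectories with $R\ge V^*_1(s_1)-w$ thus have $\pi^*$-probability at least $1-2q$. Let $\tau'$ minimize $\tilde R$ among them. Then $z\ge\tilde R(\tau')$.

With probability at least $1-3q$, the returned policy produces a heavy $\tau$ with $\tilde R(\tau)\ge\tilde R(\tau')$. For this pair, $\hat x\ge-1$. If $x<0$, then $D(x,\hat x)\le1$, and (F2) gives $x\ge-10$. In either case $R(\tau)\ge V_1^*(s_1)-w-10$. Therefore
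$$\mathrm{SubOpt}\le w+10+6Mq\le w+11.\qquad∎$$

### A.5 Proof of the Lower Bound (Theorem 4.2)

**Step 1: Construction.** Put
$$u=\frac\eta{20},\qquad a=\frac{\Phi}{2(1+u)},\qquad k_0=\Big\lfloor\frac{(1-3u)\Lambda}{2a}\Big\rfloor-1,\qquad H_0=\lceil uH\rceil .$$
Note that $\Lambda^3=3\pi^2(1+u)^2a^2H$. If $C$ is large, the hypothesis $\eta\Lambda\ge C(1+\Phi)$ gives
$$2ak_0\ge(1-4u)\Lambda,\qquad1\le k_0^2\le\frac{9H}\Lambda\le\frac{uH}{400}.\tag{12}$$

Let $\operatorname{dist}(x)\in[0,k_0]$ be the distance from $x\in\mathbb R$ to the nearest odd multiple of $k_0$. Let $\psi$ be the continuous even function with $\psi(0)=0$ whose slope on $[0,\infty)$ is 1 where $\operatorname{dist}<uk_0$, and 0 elsewhere. It is 1-Lipschitz and nonnegative, and
$$u(|x|-2k_0)\le\psi(x)\le|x| .$$

The state records the time, the first action, an integer position $x$ that starts at 0, and the most recent move $j\in\{-1,0,1\}$. Only the first action has any effect. The *safe* action keeps $x=0$ throughout. After the *risky* action, the position evolves in two stages.

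- It first takes $H_0$ steps of a simple random walk.
- Phases $k=k_0,k_0-1,\dots,1$ follow, of lengths $t_k=\lceil8ak^2/\pi^2\rceil$. In phase $k$, the position takes a simple random walk step if $\operatorname{dist}(x)<k$ and otherwise stays where it is.

After that the position is fixed. The phases have total length at most
$$\frac{8a(k_0+1)^3}{3\pi^2}+k_0\le(1+u)^2(1-3u)^3H+k_0\le(1-4u)H+k_0 .$$
By (12), this leaves room for the first action, the free walk, one step to record the last move, and $H_0$ final *payment* steps. Any remaining steps are idle.

The feature is $(j,0)$ before the payment steps and $(0,\psi(x)/H)$ during them. The two parameters are
$$\theta^\pm=(a,\ \pm uaH/H_0).$$
They have norm at most $\Phi$, and all one-step rewards are at most $a$ in absolute value. The return of a prefix of length $h$ is
$$a\big(x_h\pm\lambda_hu\,\psi(x_h)\big),\tag{13}$$
where $\lambda_h\in[0,1]$ is deterministic, vanishes before the payment steps, and equals 1 at $h=H$.

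**Step 2: Values.** The position is a martingale. Drive two copies, started at the same time from $x+1$ and $x-1$, by the same coin flips. Their difference changes by at most 1 per step and stays at 0 once it gets there. It is therefore nonnegative, with mean 2.

It follows that the two expectations of $\psi(x_H)$ differ by at most 2. The values of the two successors of any random transition thus differ by at most $2a+2ua=\Phi$. Both parameters give $(\mathcal V,\Phi)$-instances.

The safe action has value 0. The risky action has value $\pm\Gamma$, where $\Gamma=ua\,\mathbb E\psi(x_H)$. A simple random walk of length $H_0$ has expected absolute value at least $\sqrt{H_0/3}$, and $|x_h|$ is a submartingale. By (12),
$$\Gamma\ge u^2a\big(\sqrt{H_0/3}-2k_0\big)\ge c\,\eta^{5/2}\sqrt{\mathcal V}.\tag{14}$$

**Step 3: The final position avoids the odd multiples of $k_0$.** Condition on the position at the start of phase $k_0$. A walk that stops during the phases never moves again.

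In phase $k$, the sub-probability law of the walk on $\{\operatorname{dist}<k\}$ evolves by the transition matrix of a simple random walk on $2k-1$ sites, killed on exit. This symmetric matrix has operator norm $\cos(\pi/2k)\le e^{-\pi^2/(8k^2)}$. Each phase therefore multiplies the $\ell_2$ norm of the law by at most $e^{-a}$. Passing to the next phase only deletes two sites.

For $i<k_0$, the event $\operatorname{dist}(x_H)=i$ requires $\operatorname{dist}<i+1$ at the end of phase $i+1$. By Cauchy–Schwarz, it has probability at most $\sqrt{2k_0}\,e^{-a(k_0-i)}$. The same bound is trivial for $i=k_0$. Hence
$$\mathbb E\,e^{-a\operatorname{dist}(x_H)}\le(k_0+1)\sqrt{2k_0}\,e^{-ak_0}\le He^{-ak_0}.\tag{15}$$
This also holds for the safe action, since $\operatorname{dist}(0)=k_0$.

**Step 4: The feedback rarely depends on the sign.** Realize each choice as the maximizer of the returns plus independent standard Gumbel variables. Couple the interactions under $\theta^+$ and $\theta^-$ by sharing the learner's randomness, the walks and the Gumbel variables. The transcripts agree until some choice differs.

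A choice can differ only if some pair of options is ordered differently under the two parameters. Let the pair have positions $x,x'$ and return differences $D^+,D^-$. The difference of two independent Gumbel variables is logistic, so the pair is ordered differently with probability $|\sigma(D^+)-\sigma(D^-)|$.

By (13), this probability vanishes unless the step is a payment step and $\psi(x)\ne\psi(x')$. In that case the segment between $x$ and $x'$ contains a point with $\operatorname{dist}\le uk_0$, so
$$|x-x'|\ge\operatorname{dist}(x)+\operatorname{dist}(x')-2uk_0 .$$
Since $\psi$ is 1-Lipschitz, $D^+$ and $D^-$ have the same sign and are at least $(1-u)a|x-x'|$ in absolute value. Therefore
$$|\sigma(D^+)-\sigma(D^-)|\le e^{4uak_0}\,e^{-a\operatorname{dist}(x)}\,e^{-a\operatorname{dist}(x')}.$$

Given the earlier episodes and the first actions, the two final positions are independent. By (15) and (12), the expectation of the right side is at most
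$$H^2e^{-2(1-2u)ak_0}\le H^2e^{-(1-6u)\Lambda}.$$
Sum over pairs, steps and episodes. The transcripts differ with probability at most $e^{(6u-\eta)\Lambda}\le1/3$.

**Step 5: Conclusion.** Let $E$ be the event that the returned policy takes the risky action with probability at least $1/2$. By Step 4,
$$\Pr\nolimits_{\theta^+}(E^c)+\Pr\nolimits_{\theta^-}(E)\ge2/3 .$$
One of the two terms is at least $1/3$. On the corresponding event, $\mathrm{SubOpt}\ge\Gamma/2$. Now apply (14). ∎

**State-based feedback on this instance.** Fix $\eta$ and take $\Phi=2$. At the last step, a safe rollout earns 0. A risky rollout earns $\pm r$, where $r\in[0,1]$ and $\mathbb Er=\Gamma/H_0=\Omega(H^{-1/2})$. A state-based comparison of the two therefore selects the risky rollout with probability $\tfrac12\pm\Omega(H^{-1/2})$. A majority vote over $O(H)$ episodes finds the sign, and hence the optimal policy, with probability at least $3/4$. This proves the separation stated in Section 4.3.
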